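\documentclass[10pt,journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\BA{{\bm{A}}}\def\BB{{\bm{B}}}\def\BC{{\bm{C}}}\def\BE{{\bm{E}}}
\def\BG{{\bm{G}}}\def\BH{{\bm{H}}}\def\BI{{\bm{I}}}\def\BM{{\bm{M}}}
\def\BP{{\bm{P}}}\def\BQ{{\bm{Q}}}\def\BR{{\bm{R}}}\def\BU{{\bm{U}}}
\def\BV{{\bm{V}}}\def\BW{{\bm{W}}}\def\BX{{\bm{X}}}\def\BY{{\bm{Y}}}
\def\BZ{{\bm{Z}}}\def\BSigma{{\bm{\Sigma}}}\def\BPi{{\bm{\Pi}}}
\def\cI{{\mathcal{I}}}\def\cJ{{\mathcal{J}}}\def\cK{{\mathcal{K}}}
\def\cO{{\mathcal{O}}}\def\cP{{\mathcal{P}}}
\def\fro{{\mathrm{F}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

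\begin{document}

\title{Cross-Concentrated Sampling without Dual Certificates: A Short Proof of Exact Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Cai, Huang, Li and Needell showed that an incoherent $n\times n$ matrix of rank $r$ can be recovered from $\cO(r^2n\log^2(n))$ entries drawn from a few random rows and columns. Their proof rests on Recht's completion theorem, and hence on a dual certificate built by the golfing scheme. We give a short proof that builds no certificate. Measured in the entrywise $\ell_1$ norm, the perturbations that do not increase the nuclear norm form a small set, and one symmetrization shows that the samples detect all of them. The only non-elementary fact that we quote is the Golden--Thompson inequality. The proof also removes the condition number and one logarithm from the sampling bound.
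\end{abstract}}

\maketitle

\section{Introduction}

\IEEEPARstart{M}{atrix} completion (MC) \cite{CR} asks for a low-rank matrix $\BX$ when only some of its entries are known. Most of the theory assumes that these entries are spread uniformly over the matrix. In an application such as collaborative filtering, it can be easier to gather ratings for a chosen group of users and a chosen group of items.

\textit{CUR decomposition} describes the extreme case, in which a row submatrix $\BR=[\BX]_{\cI,:}$ and a column submatrix $\BC=[\BX]_{:,\cJ}$ are known in full. Write $\BU=[\BX]_{\cI,\cJ}$ for their overlap.

\begin{theorem}[see \cite{HH}]\label{thm:cur}
If $\rank(\BR)=\rank(\BC)=\rank(\BX)$, then $\BX=\BC\BU^\dagger\BR$.
\end{theorem}

Indeed, let $\BX=\BW\BSigma\BV^\top$ be a compact singular value decomposition (SVD). Both $[\BW]_{\cI,:}$ and $[\BV]_{\cJ,:}$ have full column rank, so $\BU^\dagger=([\BV]_{\cJ,:}^\top)^\dagger\BSigma^{-1}[\BW]_{\cI,:}^\dagger$. Multiplying out gives the identity.

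Cai, Huang, Li and Needell \cite{CHLN} introduced \textit{Cross-Concentrated Sampling} (CCS), in which $\BR$ and $\BC$ are themselves only sampled. Their main result \cite[Theorem~4]{CHLN} says that $\cO(r^2n\log^2(n))$ such samples determine $\BX$: one completes $\BR$ and $\BC$ by nuclear norm minimization and applies Theorem~\ref{thm:cur}. This reduction is short, and we keep it. The difficulty lies in two results that it imports, the completion theorem \cite[Theorem~2]{Recht} and the submatrix estimates \cite[Theorem~3.5]{CHHN}. We replace both by direct arguments.

\subsection{Related Work and Contributions}

\subsubsection{Matrix Completion}
Since \cite{CR,CT}, exact completion by nuclear norm minimization has been proved by constructing a dual certificate. Recht's proof \cite{Recht} follows the golfing scheme of Gross \cite{Gross}. It shows that sampling is nearly isometric on the tangent space, splits the samples into batches, builds an approximate certificate batch by batch while tracking the residual in two norms, and finally absorbs the remaining error. Chen \cite{Chen} refined the scheme to obtain $\cO(rn\log^2(n))$ samples under standard incoherence alone. Hariri \cite{Hariri} and Yan et al.\ \cite{Yan} recently reached the optimal $\cO(rn\log(n))$. Their certificates are, respectively, a Neumann sum controlled by trace moments and a sum of U-statistics. These last three results depend better on $r$ than ours does, at the price of longer proofs.

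Our method comes from $\ell_1$ embeddings of subspaces. Talagrand \cite{Talagrand} treated that problem by symmetrization and contraction. Cohen and Peng \cite{CP} gave a version that ends with the maximum norm of a projected sign vector, and this is the closest antecedent of our argument. Symmetrization and contraction are also familiar in noisy MC \cite{NW,Klopp}, where they give error bounds under a bound on the entries. What we add is the observation that the $\ell_1$ argument extends from a subspace to the whole descent cone of the nuclear norm, where it gives exact recovery.

\subsubsection{CUR Decomposition}
Uniformly chosen rows of an incoherent orthonormal basis are well conditioned. This standard consequence of the matrix Chernoff bound \cite{AW,Tropp} underlies uniform CUR sampling \cite{CD}. In \cite{CHHN,CHLN} it leads to a bound on the incoherence of $\BR$ that involves the condition number of $\BX$. Since incoherence depends only on the row and column spaces, we can leave the singular values out. Robust and tensor versions of CCS are studied in \cite{CHKS,SYCH}.

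\subsubsection{Contributions}
\begin{enumerate}
\item We prove \cite[Theorem~4]{CHLN} with its stated constants and probability, for the same recovery procedure (see Theorem~\ref{thm:original}). The proof uses no certificate, no sample splitting, no iteration and no near-isometry on the tangent space.
\item The same proof shows that $\cO(r^2n\log(n))$ samples suffice, whatever the condition number (see Theorem~\ref{thm:main}).
\item Under the same hypotheses, no other matrix of rank at most $r$ fits the samples. The proof in \cite{CHLN} does not address this form of uniqueness. We prove it in the appendix, on which nothing else depends.
\end{enumerate}

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and $[\BX]_{\cI,\cJ}$ is the submatrix with row indices $\cI$ and column indices $\cJ$; a colon stands for all indices. The inner product is the Frobenius one, $\BU^\dagger$ is the Moore--Penrose inverse, and logarithms are natural. Table~\ref{tab:notation} lists the remaining symbols.

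\begin{table}[h]
\centering
\caption{Symbols.}\label{tab:notation}
\begin{tabular}{c|c}
\toprule
\textsc{Symbol} & \textsc{Meaning}\\
\midrule
$\|\cdot\|_2$, $\|\cdot\|_*$, $\|\cdot\|_\fro$ & spectral, nuclear and Frobenius norms\\
$\|\cdot\|_1$, $\|\cdot\|_\infty$ & sum and maximum of the absolute values of the entries\\
$\|\cdot\|_0$ & number of nonzero entries\\
$\BE_\omega$ & matrix with a one at position $\omega$ and zeros elsewhere\\
$\varepsilon_1,\varepsilon_2,\dots$ & independent uniform signs, independent of everything else\\
\bottomrule
\end{tabular}
\end{table}

\section{Sampling Model}

Fix $\BX\in\R^{n\times n}$ of rank $r\geq1$. In the CCS model, $\cI$ and $\cJ$ are lists of indices drawn from $[n]$ independently and uniformly. Given these lists, $\Omega_\BR$ consists of independent uniform positions in $\BR$, and $\Omega_\BC$ of independent uniform positions in $\BC$. All sizes count repetitions. As the notation $\cI,\cJ\subseteq[n]$ of \cite{CHLN} suggests, we take $|\cI|,|\cJ|\leq n$; Remark~\ref{rmk:long} covers longer lists.

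Algorithm~\ref{alg:tsc} is the procedure analyzed in \cite{CHLN}. We say that it \textit{recovers} $\BX$ if $\BR$ and $\BC$ are the unique minimizers in its first two lines and its output is $\BX$. This is the sense in which \cite{CHLN} proves that the samples determine $\BX$ uniquely.

\begin{algorithm}[h]
\caption{Two-Step Completion (TSC) \cite{CHLN} with the nuclear norm}\label{alg:tsc}
\begin{algorithmic}[1]
\State Minimize $\|\widetilde{\BR}\|_*$ over the matrices $\widetilde{\BR}$ that agree with $\BR$ on $\Omega_\BR$.
\State Minimize $\|\widetilde{\BC}\|_*$ over the matrices $\widetilde{\BC}$ that agree with $\BC$ on $\Omega_\BC$.
\State \textbf{Output:} $\widetilde{\BC}\,[\widetilde{\BC}]_{\cI,:}^\dagger\,\widetilde{\BR}$.
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Results}
We state the results here and prove them in Section~\ref{sec:proofs}. The usual incoherence condition is needed for rectangular matrices as well as square ones.

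\begin{assumption}[$\{\mu_1,\mu_2\}$-incoherence]\label{asm:inco}
An $m\times n$ matrix of rank $r$ with compact SVD $\BW\BSigma\BV^\top$ is $\{\mu_1,\mu_2\}$-incoherent if the rows $\bm{w}_i^\top$ of $\BW$ and $\bm{v}_j^\top$ of $\BV$ satisfy
\[
\|\bm{w}_i\|_2^2\leq\frac{\mu_1r}{m},\qquad \|\bm{v}_j\|_2^2\leq\frac{\mu_2r}{n}.
\]
\end{assumption}

Summing over the rows shows that $\mu_1,\mu_2\geq1$. The row norms are the same for all orthonormal bases of the column and row spaces.

The first lemma passes incoherence from $\BX$ to $\BR$. The second completes an incoherent matrix, and its proof is the new part of the argument.

\begin{lemma}\label{lem:rows}
Let $\BX$ satisfy Assumption~\ref{asm:inco}. With probability at least $1-r\exp(-|\cI|/(8\mu_1r))$, the matrix $\BR$ has rank $r$ and is $\{2\mu_1,\mu_2\}$-incoherent.
\end{lemma}

\begin{lemma}\label{lem:key}
Let $\BM\in\R^{m\times n}$ have rank $r$ and satisfy Assumption~\ref{asm:inco}. Let $\omega_1,\dots,\omega_N$ be independent uniform positions in $[m]\times[n]$. Then $\BM$ is the unique matrix of least nuclear norm among those that agree with it at these positions, except with probability at most
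\[
2mn\exp\left(-\frac{N}{64\mu_1\mu_2r^2(m+n)}\right).
\]
\end{lemma}

Together they give the following sampling condition.

\begin{theorem}\label{thm:main}
Let $\BX\in\R^{n\times n}$ have rank $r$ and satisfy Assumption~\ref{asm:inco}, and let $0<\eta<1$. If
\begin{align*}
|\cI|&\geq8\mu_1r\log(r/\eta), & |\Omega_\BR|&\geq128\mu_1\mu_2r^2(n+|\cI|)\log(2n^2/\eta),\\
|\cJ|&\geq8\mu_2r\log(r/\eta), & |\Omega_\BC|&\geq128\mu_1\mu_2r^2(n+|\cJ|)\log(2n^2/\eta),
\end{align*}
then TSC recovers $\BX$ with probability at least $1-4\eta$.
\end{theorem}

One choice of $\eta$ yields the theorem of Cai, Huang, Li and Needell.

\begin{theorem}[{\cite[Theorem~4]{CHLN}}]\label{thm:original}
Let $\BX\in\R^{n\times n}$ have rank $r$ and condition number $\kappa$ and satisfy Assumption~\ref{asm:inco}, and let $\beta>1$. If
\begin{align*}
|\cI|,|\cJ|&\geq512\beta\kappa^2r^2\mu_1\mu_2\log^2(n),\\
|\Omega_\BR|&\geq128\beta\kappa^2r^2\mu_1\mu_2(n+|\cI|)\log^2(2n),\\
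|\Omega_\BC|&\geq128\beta\kappa^2r^2\mu_1\mu_2(n+|\cJ|)\log^2(2n),
\end{align*}
then TSC recovers $\BX$, so that the samples determine $\BX$ uniquely, with probability at least
\begin{equation}\label{eq:prob}
1-\frac{2r}{n^{0.4r\log(n)}}-\frac{2}{n^{2\sqrt{\beta}-2}}-\sum_{i=1}^2\frac{6\log(n)}{(n+\mu_ir^2\log^2(n))^{2\beta-2}}.
\end{equation}
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Two Standard Inequalities}
Both lemmas in this subsection are known. We include their proofs so that the whole argument can be checked here. The first is the Laplace transform method of Ahlswede and Winter \cite{AW}. It uses the Golden--Thompson inequality \cite[Section~IX.3]{Bhatia}: $\tr e^{\BP+\BQ}\leq\tr(e^{\BP}e^{\BQ})$ for real symmetric $\BP,\BQ$.

\begin{lemma}\label{lem:laplace}
Let $\BA_1,\dots,\BA_N$ be independent copies of a random matrix $\BA$ that takes finitely many values.
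\begin{enumerate}
\item[(a)] If $\BA$ is symmetric of size $d\times d$, with $\bm{0}\preceq\BA\preceq\BI$ and $\E\BA=u\BI$, then
\[
\Prob\Big\{\lambda_{\min}\Big(\sum_k\BA_k\Big)\leq Nu/2\Big\}\leq de^{-Nu/8}.
\]
\item[(b)] If $\BA$ is $d_1\times d_2$, with $\|\BA\|_2\leq1$ and $\|\E\BA\BA^\top\|_2,\|\E\BA^\top\BA\|_2\leq v$, then
\[
\E\exp\Big\|\sum_k\varepsilon_k\BA_k\Big\|_2\leq(d_1+d_2)e^{Nv}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\BB_1,\dots,\BB_N$ be i.i.d.\ symmetric $d\times d$ matrices. By Golden--Thompson and independence, each new summand multiplies $\E\tr\exp(\sum_k\BB_k)$ by at most $\|\E e^{\BB_1}\|_2$. Hence
\begin{equation}\label{eq:aw}
\E\exp\Big(\lambda_{\max}\Big(\sum_k\BB_k\Big)\Big)\leq d\,\|\E e^{\BB_1}\|_2^N.
\end{equation}
For (a), take $\BB_k=-\BA_k$. Since $e^{-x}\leq1-5x/8$ on $[0,1]$, the right side of \eqref{eq:aw} is at most $de^{-5Nu/8}$. Now apply Markov's inequality.

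For (b), take $\BB_k=\varepsilon_k\left[\begin{smallmatrix}\bm{0}&\BA_k\\ \BA_k^\top&\bm{0}\end{smallmatrix}\right]$, so that $\lambda_{\max}(\sum_k\BB_k)=\|\sum_k\varepsilon_k\BA_k\|_2$. Since $e^x\leq1+x+x^2$ on $[-1,1]$, we have $\|\E e^{\BB_1}\|_2\leq1+v\leq e^v$.
\end{proof}

The second lemma combines symmetrization with the contraction principle \cite{LT}.

\begin{lemma}\label{lem:sym}
Let $\omega_1,\dots,\omega_N$ be i.i.d.\ points of a finite set, let $\cK$ be a nonempty compact family of real functions on that set, and let $\lambda>0$. Then
\[
\E\max_{h\in\cK}\exp\Big(\lambda\sum_k\big(\E|h(\omega_k)|-|h(\omega_k)|\big)\Big)
\leq\E\max_{h\in\cK}\exp\Big(2\lambda\sum_k\varepsilon_kh(\omega_k)\Big).
\]
\end{lemma}

\begin{proof}
Rescale $\cK$ so that $\lambda=1$, and let $(\omega_k')$ be an independent copy of $(\omega_k)$. By Jensen's inequality, replacing $\E|h(\omega_k)|$ with $|h(\omega_k')|$ does not decrease the left side. Swapping $\omega_k$ and $\omega_k'$ whenever $\varepsilon_k=-1$ preserves their joint law. So the left side is at most
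\[
\E\max_h\exp\Big(\sum_k\varepsilon_k\big(|h(\omega_k')|-|h(\omega_k)|\big)\Big)
\leq\E\max_h\exp\Big(2\sum_k\varepsilon_k|h(\omega_k)|\Big),
\]
where we used $e^{x+y}\leq\frac12(e^{2x}+e^{2y})$.

We remove the absolute values one at a time. Condition on everything except $\varepsilon_k$. Put $x_h=2h(\omega_k)$, and let $u_h>0$ be the product of the other $N-1$ exponential factors. Given $g,h\in\cK$, choose $\sigma=\pm1$ with $\sigma x_g=|x_g|$. Then
\[
u_ge^{|x_g|}+u_he^{-|x_h|}\leq u_ge^{\sigma x_g}+u_he^{-\sigma x_h}\leq\max_fu_fe^{x_f}+\max_fu_fe^{-x_f}.
\]
Maximizing over $g$ and $h$ shows that removing the $k$-th absolute value does not decrease the average over $\varepsilon_k$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rows}}

\begin{proof}
Let $\BX=\BW\BSigma\BV^\top$ and $m=|\cI|$. Apply Lemma~\ref{lem:laplace}(a) to $\BA=\frac{n}{\mu_1r}\bm{w}_i\bm{w}_i^\top$ with $i$ uniform in $[n]$, for which $u=1/(\mu_1r)$. With the stated probability,
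\[
\bm{\Gamma}:=[\BW]_{\cI,:}^\top[\BW]_{\cI,:}\succeq\frac{m}{2n}\BI.
\]
In that case $\BR=[\BW]_{\cI,:}\BSigma\BV^\top$ has rank $r$ and the same row space as $\BX$. The columns of $[\BW]_{\cI,:}\bm{\Gamma}^{-1/2}$ are an orthonormal basis of its column space. The squared row norms of this basis are at most $\frac{2n}{m}\cdot\frac{\mu_1r}{n}=\frac{2\mu_1r}{m}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\begin{proof}
Let $\BM=\BW\BSigma\BV^\top$ be a compact SVD, and put
\begin{equation}\label{eq:params}
p=\frac{N}{mn},\qquad\gamma=r\sqrt{\frac{\mu_1\mu_2}{mn}},\qquad L=\gamma^2(m+n).
\end{equation}
We must bound the failure probability by $2mn\,e^{-p/(64L)}$. Cauchy--Schwarz, the AM--GM inequality and $\mu_1r,\mu_2r\geq1$ give, in turn,
\begin{equation}\label{eq:scales}
\|\BW\BV^\top\|_\infty\leq\gamma\leq\frac{\mu_1r}{m}+\frac{\mu_2r}{n}\leq L.
\end{equation}
Define complementary orthogonal projections on $\R^{m\times n}$ by
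\[
\cP^\perp\BH=(\BI-\BW\BW^\top)\BH(\BI-\BV\BV^\top),\qquad\cP\BH=\BH-\cP^\perp\BH,
\]
and consider the nonempty compact set
\[
\cK=\big\{\BH\in\R^{m\times n}:\ \|\BH\|_1=1,\ \|\cP^\perp\BH\|_*\leq\gamma\big\}.
\]

\textit{Step 1: If recovery fails, some member of $\cK$ vanishes at every sample.}
Failure means that $\|\BM+\BH\|_*\leq\|\BM\|_*$ for some $\BH\neq\bm{0}$ that vanishes at every $\omega_k$. Let $\BW_1\BSigma_1\BV_1^\top$ be a compact SVD of $\cP^\perp\BH$. Since $\BW^\top\BW_1=\bm{0}$ and $\BV^\top\BV_1=\bm{0}$, the matrix $\BW\BV^\top+\BW_1\BV_1^\top$ has spectral norm one. Pairing it with $\BM+\BH$ gives
\[
\|\BM+\BH\|_*\geq\|\BM\|_*+\langle\BW\BV^\top,\BH\rangle+\|\cP^\perp\BH\|_*.
\]
By \eqref{eq:scales}, $\|\cP^\perp\BH\|_*\leq-\langle\BW\BV^\top,\BH\rangle\leq\gamma\|\BH\|_1$. Thus $\BH/\|\BH\|_1\in\cK$.

\textit{Step 2: Pass to a matrix of random signs.}
Let $\BG=\sum_k\varepsilon_k\BE_{\omega_k}$. Every $\BH\in\cK$ satisfies $\sum_k\E|[\BH]_{\omega_k}|=p$ and
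\begin{equation}\label{eq:holder}
\sum_k\varepsilon_k[\BH]_{\omega_k}=\langle\BG,\BH\rangle=\langle\cP\BG,\BH\rangle+\langle\BG,\cP^\perp\BH\rangle\leq\|\cP\BG\|_\infty+\gamma\|\BG\|_2.
\end{equation}
Set $\theta=1/(8L)$ and apply Lemma~\ref{lem:sym} with $\lambda=\theta/4$. By Step~1, the maximum on its left side is at least $e^{\theta p/4}$ whenever recovery fails. Therefore
\begin{equation}\label{eq:master}
e^{\theta p/4}\,\Prob\{\text{failure}\}
\leq\E e^{\frac{\theta}{2}(\|\cP\BG\|_\infty+\gamma\|\BG\|_2)}
\leq\tfrac12\E e^{\theta\|\cP\BG\|_\infty}+\tfrac12\E e^{\theta\gamma\|\BG\|_2}.
\end{equation}

\textit{Step 3: Bound the two expectations.}
For every position $\tau=(i,j)$, \eqref{eq:scales} gives
\[
\|\cP\BE_\tau\|_\fro^2=1-(1-\|\bm{w}_i\|_2^2)(1-\|\bm{v}_j\|_2^2)\leq L.
\]
Let $\omega$ be a uniform position. The entry $[\cP\BG]_\tau$ is a signed sum of $N$ independent copies of the scalar $\langle\cP\BE_\tau,\BE_\omega\rangle=\langle\cP\BE_\tau,\cP\BE_\omega\rangle$. This scalar has absolute value at most $L$, and its second moment is $\|\cP\BE_\tau\|_\fro^2/(mn)\leq L/(mn)$.

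Likewise, $\gamma\BG$ is a signed sum of $N$ independent copies of $\gamma\BE_\omega$. This matrix has spectral norm $\gamma\leq L$. Its two second moments are $\gamma^2\BI/m$ and $\gamma^2\BI/n$, both of norm at most $L/(mn)$.

After multiplication by $\theta$, both sums fall under Lemma~\ref{lem:laplace}(b) with $Nv=\theta^2Lp$. Summing over the $mn$ positions $\tau$ in the first case, we obtain
\[
\E e^{\theta\|\cP\BG\|_\infty}\leq2mn\,e^{\theta^2Lp},\qquad
\E e^{\theta\gamma\|\BG\|_2}\leq(m+n)\,e^{\theta^2Lp}.
\]
Since $m+n\leq2mn$, \eqref{eq:master} yields
\[
\Prob\{\text{failure}\}\leq2mn\,e^{\theta^2Lp-\theta p/4}=2mn\,e^{-p/(64L)}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:original}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:rows}, $\BR$ has rank $r$ and is $\{2\mu_1,\mu_2\}$-incoherent, except with probability $\eta$. Condition on such a list $\cI$. By Lemma~\ref{lem:key} with $m=|\cI|\leq n$, the first program of TSC has $\BR$ as its unique minimizer, except with probability
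\[
2n^2\exp\left(-\frac{|\Omega_\BR|}{128\mu_1\mu_2r^2(n+|\cI|)}\right)\leq\eta.
\]
The same argument for $\BX^\top$ handles $\BC$. Outside these four bad events, TSC outputs $\BC\BU^\dagger\BR$, which equals $\BX$ by Theorem~\ref{thm:cur}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:original}]
If $n\leq3$, then $r\leq3$ and $2r/n^{0.4r\log(n)}\geq2re^{-r/2}>1$, so \eqref{eq:prob} is negative. Let $n\geq4$ and $\eta=\frac12n^{2-2\sqrt{\beta}}$. Since $\log(2n)\geq2$,
\[
\log(r/\eta)\leq\log(2n^2/\eta)=\log\big(4n^{2\sqrt{\beta}}\big)\leq2\sqrt{\beta}\log(2n)\leq\beta\log^2(2n)\leq4\beta\log^2(n).
\]
As $\kappa,r,\mu_1,\mu_2\geq1$, the hypotheses of Theorem~\ref{thm:main} hold. The success probability is therefore at least $1-2n^{2-2\sqrt{\beta}}$, which exceeds \eqref{eq:prob}.
\end{proof}

\begin{remark}\label{rmk:long}
Both theorems remain true for $m=|\cI|>n$ if TSC requires repeated copies of a row to be equal, and likewise for columns. The constraint reads $\BPi\widetilde{\BR}=\widetilde{\BR}$, where $\BPi$ is the orthogonal projection that averages over copies and has rank at most $n$. In the proof of Lemma~\ref{lem:key}, add $\BPi\BH=\BH$ to the definition of $\cK$. Then $\BPi\BG$ may replace $\BG$ in \eqref{eq:holder}. Since $\BPi\BW=\BW$, multiplication by $\BPi$ commutes with $\cP$, and the norm and moment bounds of Step~3 persist. Only $n$ rows of $\cP(\BPi\BG)$ need to be counted, and the columns of $\BPi\BG$ lie in a fixed space of dimension at most $n$. So the factor $2mn$ becomes $2n^2$, as required.
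\end{remark}

\section{Conclusion and Future Directions}
The recovery guarantee for CCS follows from inequality \eqref{eq:holder} and two applications of one moment bound. The $\ell_1$ normalization serves twice. It gives every competing perturbation the same expected mass on the samples, and it turns incoherence into a bound on the nuclear norm of the part $\cP^\perp\BH$.

Two questions remain for this method. First, the factor $r^2$ is forced only by the estimate $\|\BW\BV^\top\|_\infty\leq\gamma$. It would be interesting to know whether a variant reaches the linear dependence on $r$ of \cite{Hariri,Yan} as briefly. Second, the argument may extend to the robust and tensor models of \cite{CHKS,SYCH}.

\appendices
\section{Uniqueness under the Rank Constraint}

One may also ask that $\BX$ be the only matrix of rank at most $r$ that fits the samples. This supplement shows that the same hypotheses suffice.

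\begin{theorem}\label{thm:rank}
Theorems~\ref{thm:main} and \ref{thm:original} also hold with the conclusion that $\BX$ is the only matrix of rank at most $r$ with the observed entries.
\end{theorem}

We use the bound of R\'onyai, Babai and Ganapathy \cite{RBG}: a list of $s$ polynomials of degree at most $D$ in $t$ variables has at most $\binom{sD+t}{t}\leq(sD+1)^t$ zero patterns. Here a zero pattern records which of the polynomials vanish at a given point. Yan et al.\ \cite[Theorem~B.1]{Yan} combined this bound with coordinate peeling to prove such uniqueness under uniform sampling, at the optimal rate. At our weaker rate, one CUR approximation takes the place of peeling. Pattern counting appeared earlier in MC in \cite{SAJ}, and the use of sparse row and column bases comes from \cite{GRW,ABGMM}.

\begin{proof}
Take $\BM$ and the samples as in Lemma~\ref{lem:key}, with $m\leq n$, and $p,L$ as in \eqref{eq:params}. Write $\BM=\BA\BB^\top$ with $\BA=\BW\BSigma$ and $\BB=\BV$. Let $\BY\neq\BM$ have rank at most $r$, and put $\BZ=\BY-\BM$.

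\textit{Step 1: Choose a cross on which $\BZ$ is sparse.}
Draw $r$-sets $\cI_0\subseteq[m]$ and $\cJ_0\subseteq[n]$ independently by volume sampling, that is, with probabilities $\det([\BW]_{\cI_0,:})^2$ and $\det([\BV]_{\cJ_0,:})^2$. By Cauchy--Binet these are probability distributions, and
\[
\Prob\{i\in\cI_0\}=1-\det(\BI-\bm{w}_i\bm{w}_i^\top)=\|\bm{w}_i\|_2^2,\qquad\Prob\{j\in\cJ_0\}=\|\bm{v}_j\|_2^2.
\]
Taking expectations, we find a choice for which $\BU_0=[\BM]_{\cI_0,\cJ_0}$ is invertible and
\begin{equation}\label{eq:cross}
r\|[\BZ]_{\cI_0,:}\|_0+r\|[\BZ]_{:,\cJ_0}\|_0+(m+n)\|[\BZ]_{\cI_0,\cJ_0}\|_0
\leq\Big(\frac{\mu_1r^2}{m}+\frac{\mu_2r^2}{n}+L\Big)\|\BZ\|_0\leq2L\|\BZ\|_0.
\end{equation}

\textit{Step 2: Obtain $\BY$ by changing few entries of the factors.}
Set
\[
\BA'=\BA+[\BZ]_{:,\cJ_0}[\BB]_{\cJ_0,:}^{-\top},\qquad
\BB'=\BB+[\BZ]_{\cI_0,:}^\top[\BA]_{\cI_0,:}^{-\top},
\]
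so that $\BA'(\BB')^\top=[\BY]_{:,\cJ_0}\BU_0^{-1}[\BY]_{\cI_0,:}$. Factor $\BY=\BP\BQ^\top$ with $r$ columns in each factor. Then
\[
\BY-\BA'(\BB')^\top=\BP\big(\BI-[\BQ]_{\cJ_0,:}^\top\BU_0^{-1}[\BP]_{\cI_0,:}\big)\BQ^\top.
\]
For square matrices, $\BI-\bm{S}\bm{T}$ and $\BI-\bm{T}\bm{S}$ have equal rank. So the middle factor has the rank of $\BI-\BU_0^{-1}[\BY]_{\cI_0,\cJ_0}=-\BU_0^{-1}[\BZ]_{\cI_0,\cJ_0}$, which is at most $\min\{r,\|[\BZ]_{\cI_0,\cJ_0}\|_0\}$. Hence $\BY=[\BA'\ \BA''][\BB'\ \BB'']^\top$, where $\BA''$ and $\BB''$ have $r$ columns each, of which at most $\|[\BZ]_{\cI_0,\cJ_0}\|_0$ are nonzero. By \eqref{eq:cross}, these factors differ from $[\BA\ \bm{0}]$ and $[\BB\ \bm{0}]$ in a total of $t$ entries, where $1\leq t\leq2L\|\BZ\|_0$.

\textit{Step 3: Count supports.}
For each $t$, the changed entries can be placed in at most $(2r(m+n))^t\leq(4n^2)^t$ ways. Given their places, the entries of $\BZ$ are polynomials of degree at most two in $t$ variables, so $\BZ$ has at most $(2mn+1)^t\leq(3n^2)^t$ possible supports. The samples miss a fixed support of size at least $t/(2L)$ with probability at most $e^{-pt/(2L)}$. Thus the probability that some $\BY\neq\BM$ of rank at most $r$ fits the samples is at most
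\[
\sum_{t\geq1}q^t,\qquad q=12n^4e^{-p/(2L)}.
\]

Now take $\BM=\BR$ on the event of Lemma~\ref{lem:rows}. If $|\cI|>n$, we need only exclude those $\BY$ whose repeated rows coincide, so we count factor entries and polynomials over one copy of each row and obtain the same bound. The hypotheses of Theorem~\ref{thm:main} give $p/L\geq64\log(2n^2/\eta)$. Hence $q\leq\eta/2$, and the sum is at most $\eta$. The same holds for $\BC$.

With probability at least $1-4\eta$, therefore, $\BR$ and $\BC$ have rank $r$, and every $n\times n$ matrix of rank at most $r$ that fits the samples has them as its row and column submatrices. By Theorem~\ref{thm:cur}, such a matrix equals $\BC\BU^\dagger\BR=\BX$. The choice of $\eta$ in the proof of Theorem~\ref{thm:original} applies unchanged.
\end{proof}

\end{document}
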